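\documentclass[letterpaper, final]{IEEEtran}
\usepackage{amsmath,amssymb,times}

\newenvironment{proof-of}[1]{\par\quad{\it Proof of #1.\,}}{\hfill\IEEEQED\par}
\newenvironment{pf}{\par\quad{\it Proof.\,}}{\hfill\IEEEQED\par}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}

\newcommand{\R}{{\mathbb R}}
\newcommand{\cA}{{\mathcal A}}
\newcommand{\cD}{{\mathcal D}}
\newcommand{\cL}{{\mathcal L}}
\newcommand{\cQ}{{\mathcal Q}}
\newcommand{\cS}{{\mathcal S}}
\newcommand{\cU}{{\mathcal U}}
\newcommand{\cX}{{\mathcal X}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\inter}{\mathrm{int}}

\title{A Short Proof of the Switching Separatrix Theorem for Monotone Bistable Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we revisit the problem of switching a monotone bistable system with a rectangular pulse. We work under the assumptions of Sootla, Oyarz\'un, Angeli and Stan: the two domains of attraction are together dense in the state space, pulses keep the state in its interior, and some pulses lead to each steady state. Their main theorem says that the switching and the non-switching pulses form simply connected sets bounded by non-increasing curves. We give a short and self-contained proof. The dynamics are handled by a squeeze argument, and the geometry by one explicit change of coordinates in the plane of pulses. For strongly monotone systems the same argument shows that the two curves coincide and are strictly decreasing, without the original hypothesis that the domains of attraction are separated by an unordered manifold. Two scalar counterexamples mark the limits of the result.
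\end{abstract}

\section{Introduction}
In this paper we ask which pulses move a bistable system from one stable steady state to the other. The question arises for circuits such as the genetic toggle switch~\cite{gardner}, where the state is hard to measure and only simple inputs can be applied. A pulse of magnitude $\mu$ and length $\tau$ is the signal
\begin{equation}\label{eq:pulse}
u_{(\mu,\tau)}(t)=\begin{cases}\mu & 0\le t\le\tau,\\ 0 & t>\tau.\end{cases}
\end{equation}
Sootla, Oyarz\'un, Angeli and Stan~\cite{soas} (published as~\cite{acc,aut}) showed that, for monotone systems satisfying Assumptions A1--A4 below, the pulses that switch the system and those that do not are delimited by non-increasing curves. This is Theorem~2 of~\cite{soas}, on which the algorithms of that paper rest.

The proof in~\cite{soas} goes through an auxiliary equivalence theorem. It obtains simple connectedness by considering the region enclosed by an arbitrary closed curve and appealing to the topology of the plane. Existence and monotonicity of the bounding curve are two further steps. The strongly monotone case is then treated by contradiction, one direction at a time, under the hypothesis that the domains of attraction are separated by an unordered manifold. For this hypothesis the reader is referred to the saddle-point theory of~\cite{jlz}.

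Later work uses eigenfunctions of the Koopman operator, which requires a $C^2$ vector field and hyperbolic steady states. In~\cite{smg} the theorem is partly recovered as a limit of statements on level sets, and strict monotonicity is lost in the limit. In~\cite{sm} simple connectedness of planar sublevel sets is again derived from enclosed regions (Proposition~3), and the unordered separatrix is deduced from~\cite{jlz} under a boundedness assumption (Proposition~8).

\emph{Contributions.} We prove all three parts of~\cite[Theorem~2]{soas} from two lemmas of a few lines each. Beyond elementary analysis we use only continuous dependence of solutions on their data. There are two simplifications. Firstly, we measure the switching threshold along rays from the origin, rather than at a fixed pulse length. A single formula then turns the switching set into a convex set and its boundary into a straight line, which gives simple connectedness, the curve and its monotonicity together. Secondly, we use density of the domains of attraction in place of any information on the manifold between them, so the hypothesis on this manifold can be dropped. Density also shows that every enlargement of a switching pulse switches the system. This step is needed, but not spelled out, in the proof in~\cite{soas}.

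Several ingredients are not new. The squeeze argument is standard for monotone systems~\cite{smith} and is used in~\cite{soas}. The ordering of the states at which pulses end is from~\cite[Appendix~A]{smg}. Our Lemma~\ref{lem:basins}(b) extends an observation in~\cite[Section~III-D]{sme}, where the two domains of attraction cover the state space, and Lemma~\ref{lem:basins}(c) is a relative of the non-ordering properties of basin boundaries in~\cite{jlz,sm}. Describing a lower set along rays is a device known from carrying simplices~\cite{hirsch} and from monotonic analysis~\cite{rg}.

\emph{Organisation.} Section~\ref{s:prem} fixes the setting and explains the mechanism of the proof. Section~\ref{s:theory} states the theorem and Section~\ref{s:examples} gives the counterexamples. The theorem is proved in the Appendix.

\emph{Notation.} We write $\inter(Y)$ and $\cl(Y)$ for the interior and the closure of $Y$. Pulses are identified with points $p=(\mu,\tau)$ of the open quadrant $\cQ=\R_{>0}^2$, ordered componentwise by $\le$. Closures and boundaries of sets of pulses are taken in $\cQ$. A set $\cL\subseteq\cQ$ is a \emph{lower set} if $p\le q$ and $q\in\cL$ imply $p\in\cL$. Its complement is called an \emph{upper set}.

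\section{Preliminaries}\label{s:prem}
We study the system
\begin{equation}\label{eq:sys}
\dot x=g(x,u),\qquad x\in\cD\subseteq\R^n,\quad u\in\cU,
\end{equation}
where $\R_{\ge0}\subseteq\cU\subseteq\R$. Its solution from $x$ under a measurable input $u$ is denoted by $\phi(t,x,u)$ and, as in~\cite{soas}, is taken to exist for all $t\ge0$. A number in the last argument stands for a constant input. The states are ordered by an orthant $K$: we write $x\preceq y$ if $y-x\in K$, and $x\ll y$ if $y-x\in\inter(K)$. The inputs carry the usual order, which can always be arranged by replacing $K$ with $-K$.

\begin{defn}[cf.~\cite{as,soas}]
The system~\eqref{eq:sys} is \emph{monotone} if $\phi(t,x,u)\preceq\phi(t,y,v)$ for all $t\ge0$ whenever $x\preceq y$ in $\cD$ and $u\le v$ pointwise. It is \emph{strongly monotone} if, moreover, $\phi(t,x,u)\ll\phi(t,y,v)$ for all $t>0$ as soon as $x\ne y$ or $u<v$ at all times.
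\end{defn}

\subsection{Problem Formulation}
We adopt the {\bf assumptions} of~\cite{soas}.
\begin{enumerate}
\item[{\bf A1.}] The field $g$ is continuous, and Lipschitz in $x$ uniformly on compact subsets of $\cD\times\cU$.
\item[{\bf A2.}] For $u=0$ there are two asymptotically stable steady states $s^0$, $s^1$, with domains of attraction $\cA^0$, $\cA^1$.
\item[{\bf A3.}] $\cD=\cl(\cA^0\cup\cA^1)$.
\item[{\bf A4.}] Every trajectory $\phi(t,s^0,u_p)$, $p\in\cQ$, stays in $\inter(\cD)$, and neither of the \emph{switching sets}
\begin{align*}
\cS^-&=\{p\in\cQ \mid \lim_{t\to\infty}\phi(t,s^0,u_p)=s^0\},\\
\cS^+&=\{p\in\cQ \mid \lim_{t\to\infty}\phi(t,s^0,u_p)=s^1\}
\end{align*}
is empty.
\end{enumerate}

The problem is to describe these sets through their extremal elements. Both sets are open, so such elements have to be sought in the closure, as is done in the proofs in~\cite{soas} and explicitly in~\cite{smg,sm}. A point of $\cl(\cS^-)$ is a \emph{maximal element} of $\cS^-$ if no point of $\cS^-$ is larger in both coordinates. \emph{Minimal elements} of $\cS^+$ are defined symmetrically.

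By a \emph{non-increasing curve} we mean the image of a continuous injective map $\theta\mapsto(m(\theta),d(\theta))$ from $\R_{>0}$ to $\cQ$, where $m$ is non-decreasing and $d$ is non-increasing. Any two points $(\mu_1,\tau_1)$, $(\mu_2,\tau_2)$ of such a curve satisfy
\[
\tau_1<\tau_2\quad\Longrightarrow\quad\mu_1\ge\mu_2 .
\]

\subsection{Mechanism of the Proof}
The outcome of a pulse $p=(\mu,\tau)$ depends only on the state in which it leaves the system,
\[
E(p)=\phi(\tau,s^0,\mu).
\]
The map $E$ preserves order. Among the states it reaches, $\cA^0$ is closed downwards and $\cA^1$ is closed upwards. Hence $\cS^-$ is a lower set and $\cS^+$ is an upper set, and what remains is a question on subsets of the quadrant. A line of constant $\tau$ may miss the boundary of such a set, or run along it. A ray from the origin crosses the boundary exactly once, and this is why no case distinctions arise.

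\section{Theoretical Results}\label{s:theory}
The following result contains Theorem~2 of~\cite{soas}. Its proof is given in the Appendix.

\begin{thm}\label{thm:main}
Suppose that the system~\eqref{eq:sys} is monotone and that A1--A4 hold.
\begin{enumerate}
\item $\cS^-$ is homeomorphic to an open convex set, and hence simply connected. Its maximal elements make up its boundary, which is a non-increasing curve $\mu_g$.
\item $\cS^+$ is homeomorphic to an open convex set, and hence simply connected. Its minimal elements make up its boundary, which is a non-increasing curve $\nu_g$.
\item If the system is strongly monotone, then
\[
\mu_g=\nu_g=\cQ\setminus(\cS^-\cup\cS^+),
\]
and this curve is the graph of a strictly decreasing function of $\tau$, defined on an interval.
\end{enumerate}
\end{thm}

In~\cite{soas} the curves are written as set-valued maps, that is, $\mu_g(\tau)=\{\mu\mid(\mu,\tau)\in\mu_g\}$. In this notation point (3) gives $\mu_g(\tau)=\nu_g(\tau)$ for all $\tau>0$. In contrast to~\cite{soas}, we assume nothing about the boundary between $\cA^0$ and $\cA^1$.

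\begin{rem}[Range of pulse lengths]\label{rem:range}
The function in point (3) is defined at $\tau$ exactly when some pulse of length $\tau$ switches the system. Indeed, $E(\mu,\tau)\to s^0$ as $\mu\to0$, so the line of pulses of length $\tau$ meets $\cS^-$. If it also meets $\cS^+$, then it meets the curve by connectedness. Conversely, the pulses above a point of the curve lie in $\cS^+$ by~\eqref{eq:dich} in the Appendix.
\end{rem}

\begin{rem}[Non-monotone systems]
Lemma~\ref{lem:rays} involves no dynamics. Therefore point (1) holds for every system satisfying A1--A4 for which $\cS^-$ is a lower set, whether it is monotone or not. This is the implication that the proof in~\cite{soas} draws from its auxiliary Theorem~1.
\end{rem}

\begin{rem}[Other cones]
The proof applies to any closed, convex, pointed cone $K$ with non-empty interior. The orthant is used only to squeeze trajectories coordinate by coordinate. In general, one takes as coordinates $n$ linearly independent functionals from the dual cone.
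\end{rem}

\section{Counterexamples}\label{s:examples}
Both systems below are scalar, with $\cD=\R$ and a vector field that is strictly increasing in $u$. They are therefore strongly monotone.

\emph{Example 1: Overshoot without density.} One might expect $\cS^+$ to be an upper set by monotonicity alone. Consider, however,
\[
\dot x=-x(x-1)(x-2)(x-3)^2+u .
\]
The only stable steady states are $s^0=0$ and $s^1=2$, with $\cA^0=(-\infty,1)$ and $\cA^1=(1,3)$. For a fixed $\tau$, the state $E(\mu,\tau)$ grows continuously with $\mu$ from $0$ to values above $3$. Thus weak pulses lead back to $s^0$, intermediate ones lead to $s^1$, and strong ones lead to the semi-stable point $3$. Assumptions A1, A2 and A4 hold, but $\cS^+$ is not an upper set. Hence the use of A3 in Lemma~\ref{lem:basins}(b) cannot be avoided.

\emph{Example 2: A saturating actuator.} Consider
\[
\dot x=x-x^3+\tanh u ,
\]
with $s^0=-1$, $s^1=1$, $\cA^0=(-\infty,0)$ and $\cA^1=(0,\infty)$. On $[-1,0]$ we have $-1/2<x-x^3\le0$. Long pulses with $\tanh\mu\ge1/2$ therefore switch the system. On the other hand, $\dot x<1$ on this interval, so all pulses with $\tau\le1$ belong to $\cS^-$. Assumptions A1--A4 hold, while $\mu_g(\tau)$ and $\nu_g(\tau)$ are both empty for $\tau\le1$. Hence the function in point (3), here as in~\cite{soas}, need not be defined for every pulse length.

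\section{Conclusion and Discussion}
Under A1--A4, the switching separatrix theorem for monotone systems follows from a squeeze argument, density of the domains of attraction, and a rescaling of rays. The proof needs neither smoothness nor hyperbolicity, and it uses no theory of invariant manifolds. It also shows that every ray $\mu=\theta\tau$ contains pulses of both kinds, so a bisection along a ray can always be initialised. Example~2 shows that this can fail at a fixed pulse length. The bounds for non-monotone and uncertain systems in~\cite[Theorem~3 and Corollary~1]{soas} are separate results, which we have not treated.

\appendices
\section{Proofs}
We need one lemma on states and one on pulses. Put
\[
\cX=\{x\in\inter(\cD)\mid s^0\preceq x\}.
\]

\begin{lem}\label{lem:basins}
Let the system~\eqref{eq:sys} be monotone and satisfy A1--A3, and let $x\preceq y$ be points of $\cX$.
\begin{enumerate}
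\item[(a)] If $y\in\cA^0$, then $x\in\cA^0$.
\item[(b)] If $x\in\cA^1$, then $y\in\cA^1$.
\item[(c)] If $x\ll y$, then $x\in\cA^0$ or $y\in\cA^1$.
\end{enumerate}
\end{lem}
\begin{pf}
A point of $\cD$ lying between two points of $\cA^i$ belongs to $\cA^i$, since its unforced trajectory is squeezed between two trajectories converging to $s^i$.

{\bf (a)} The point $x$ lies between $s^0$ and $y$.

{\bf (b)} The set $\{z\in\inter(\cD)\mid y\ll z\}\subseteq\cX$ is open and non-empty, so by A3 it contains some $z\in\cA^0\cup\cA^1$. As $x\notin\cA^0$, point (a) excludes $z\in\cA^0$. Hence $y$ lies between the points $x$ and $z$ of $\cA^1$.

{\bf (c)} The set $\{z\in\inter(\cD)\mid x\ll z\ll y\}\subseteq\cX$ is open and contains $x+\varepsilon(y-x)$ for small $\varepsilon>0$. By A3 it contains some $z\in\cA^0\cup\cA^1$. Apply (a) to $x\preceq z$, or (b) to $z\preceq y$.
\end{pf}

\begin{lem}\label{lem:rays}
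Let $\cL$ be a lower set with $\emptyset\ne\cL\ne\cQ$. There is a non-increasing curve $(m,d)$ such that
\[
H(\theta,\lambda)=\lambda\cdot(m(\theta),d(\theta))
\]
is a homeomorphism of $\R_{>0}^2$ onto $\cQ$ which maps $\{\lambda<1\}$ into $\cL$ and $\{\lambda>1\}$ into $\cQ\setminus\cL$. In particular, this curve is the common boundary of $\cL$ and $\cQ\setminus\cL$.
\end{lem}
\begin{pf}
For $\theta>0$ define
\begin{align*}
d(\theta)&=\sup\{\tau\mid(\theta\tau,\tau)\in\cL\},\\
m(\theta)&=\sup\{\mu\mid(\mu,\mu/\theta)\in\cL\}=\theta\, d(\theta).
\end{align*}
The ray $\mu=\theta\tau$ starts below any given point of $\cL$ and eventually passes above any given point of $\cQ\setminus\cL$, so $0<d(\theta)<\infty$. Since $\cL$ is a lower set, $H(\theta,\lambda)$ lies in $\cL$ for $\lambda<1$ and outside $\cL$ for $\lambda>1$. For the same reason, as $\theta$ increases, the set defining $d$ shrinks and the set defining $m$ grows. Thus $d$ is non-increasing and $m$ is non-decreasing, that is,
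\[
\theta/\theta'\le d(\theta')/d(\theta)\le1\qquad\text{for }\theta\le\theta'.
\]
Hence $d$, $m$ and $H$ are continuous, and $H$ has the continuous inverse $(\mu,\tau)\mapsto\bigl(\mu/\tau,\ \tau/d(\mu/\tau)\bigr)$.
\end{pf}

\begin{proof-of}{Theorem~\ref{thm:main}}
We have $\cS^-=E^{-1}(\cA^0)$ and $\cS^+=E^{-1}(\cA^1)$. These sets are disjoint, non-empty by A4, and open by A2 and continuous dependence of solutions. By A4 and comparison with the zero input, all states $\phi(t,s^0,\mu)$ with $t\ge0$ and $\mu>0$ lie in $\cX$. Given $p=(\mu,\tau)\le q=(\mu',\tau')$, put $w=\phi(\tau'-\tau,s^0,\mu')\succeq s^0$. Then
\begin{equation}\label{eq:order}
E(p)=\phi(\tau,s^0,\mu)\preceq\phi(\tau,w,\mu')=E(q).
\end{equation}

{\bf 1), 2)} By~\eqref{eq:order} and Lemma~\ref{lem:basins}(a),(b), both $\cS^-$ and $\cQ\setminus\cS^+$ are lower sets. Lemma~\ref{lem:rays}, applied to each of them, shows that the boundaries $\mu_g$ of $\cS^-$ and $\nu_g$ of $\cS^+$ are non-increasing curves. Being open, $\cS^-$ and $\cS^+$ are the images of the convex sets $\{\lambda<1\}$ and $\{\lambda>1\}$ under the respective homeomorphisms. No point of the open set $\cS^-$ is maximal. Every point of $\mu_g$ is maximal, since it lies outside the lower set $\cS^-$. Symmetrically, $\nu_g$ is the set of minimal elements of $\cS^+$.

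{\bf 3)} Let $p\le q$ and $p\ne q$. Then either $\mu<\mu'$, or $\tau<\tau'$ and so $w\gg\phi(\tau'-\tau,s^0,0)=s^0$. In both cases strong monotonicity turns~\eqref{eq:order} into $E(p)\ll E(q)$. By Lemma~\ref{lem:basins}(c),
\begin{equation}\label{eq:dich}
p\le q,\ p\ne q\quad\Longrightarrow\quad p\in\cS^-\ \text{ or }\ q\in\cS^+.
\end{equation}
Take a point of $\Gamma=\cQ\setminus(\cS^-\cup\cS^+)$. By~\eqref{eq:dich}, all other points below it are in $\cS^-$ and all other points above it are in $\cS^+$, so it lies on both boundaries. Conversely, both boundaries lie in $\Gamma$, because $\cS^-$ and $\cS^+$ are open and disjoint. Hence $\mu_g=\nu_g=\Gamma$. By~\eqref{eq:dich}, no two distinct points of this curve are comparable, so it is the graph of a strictly decreasing function on the interval $d(\R_{>0})$.
\end{proof-of}
\end{document}
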